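# A Short Proof of the Certified Robust Radii of Local Adaptive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local adaptive smoothing mixes a standard classifier with a robust one, using weights that depend on gradient norms. Bai, Anderson, and Sojoudi certified a robust radius for this mixture with a nearest-neighbor oracle and, by a separate calculation, with a neural network oracle. This note derives both certificates, with their original hypotheses and constants, from one identity obtained by centering the mixture at the oracle. Each proof takes a few lines and needs no auxiliary lemma. The argument also gives sharper bounds and handles ties on the boundary of the certified ball, where the second certificate needs a correction in a degenerate case.

## 1 INTRODUCTION

A certified radius guarantees that no small perturbation of an input changes a classifier's decision. Such radii can be obtained by comparing the classification margin with a Lipschitz bound [Hein and Andriushchenko, 2017], or through randomized smoothing [Cohen et al., 2019]. Anderson and Sojoudi [2022] introduced "locally biased smoothing", in which a robust "direction oracle" corrects a binary classifier.

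Bai, Anderson, and Sojoudi [n.d.], abbreviated below as BAS, extended this method to several classes. Their main technical results are two certified radii. The difficulty in both is that a perturbation moves the mixing weights as well as the base models. For the $K$-nearest-neighbor ($K$-NN) oracle, BAS introduce three auxiliary functions, split the change in the margin into four terms, and bound these terms with three lemmas. For the neural oracle, they start again and estimate two quotients separately.

This note replaces both calculations with a single identity, given in Section 2, in which the entire effect of the moving weight is one term. In Section 3, the $K$-NN certificate reduces to one estimate applied at two points. In Section 4, the neural certificate follows by substituting the assumed bounds into the same identity. Section 5 records the remaining theorem of BAS for completeness. The theorems keep their original numbers, and Appendix A contains the full proofs.

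Previous research contains related ideas. Puigcerver et al. [2022] bounded the gradient of a softmax mixture of experts and observed that the router's contribution is governed by the disagreement between experts. The identity used here is a finite-difference form of that product-rule observation. Zhang et al. [2025] also separate router and expert variation to certify mixtures. Later work by the authors of BAS [Bai et al., 2023a,b] has short certification proofs, but for a different classifier, which mixes probabilities with a constant weight of at least $1/2$ on the robust model. Those results do not cover gradient-dependent weights, and I know of no earlier proofs of the two certificates besides those in BAS.

## 2 BACKGROUND

### 2.1 NOTATIONS

Write $\|\cdot\|_{p*}$ for the dual of the $\ell_p$ norm, and let $\operatorname{sgn}$ take values in $\{-1,0,1\}$. The standard model and the oracle are $g,h:\mathbb{R}^d\to\mathbb{R}^c$. Fix an input $x$, a radius $\epsilon>0$, a smoothing strength $\alpha\in[0,\infty)$, and two distinct classes $i,j$. The index $k$ ranges over $\{i,j\}$. Let $B=\{z:\|z-x\|_p\le\epsilon\}$, and let $[x,z]$ be the segment from $x$ to $z$.

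### 2.2 LOCALLY BIASED SMOOTHING

Both classifiers of BAS have the form

$$
F_k(z)=\frac{g_k(z)+\alpha R_k(z)h_k(z)}{D_k(z)},\qquad D_k(z)=1+\alpha R_k(z), \tag{1}
$$

for a function $R_k\ge0$ specified below. The margin between the two classes is $\mu=F_i-F_j$. Its sign is the same at $z$ and at $x$ whenever $|\mu(z)-\mu(x)|<|\mu(x)|$.

### 2.3 CENTERING THE MIXTURE AT THE ORACLE

Drop the class index and rewrite (1) as $F=h+(g-h)/D$. Subtracting the value at $x$ from the value at $z$, and using $1-1/D=\alpha R/D$, gives

$$
F(z)-F(x)=\frac{g(z)-g(x)}{D(z)}+\frac{\alpha R(z)\big(h(z)-h(x)\big)}{D(z)}+\frac{g(x)-h(x)}{D(x)}\left(\frac{D(x)}{D(z)}-1\right). \tag{2}
$$

The three terms account for the changes in the standard model, the oracle, and the weight, respectively.

## 3 CERTIFIED ROBUST RADIUS WITH A K-NEAREST-NEIGHBOR ORACLE

Take $R_k=\|\nabla g_k\|_{p*}$ and an oracle with values $h_k\in[-1,1]$. When $h$ is the rescaled $K$-NN vote, $F$ is the classifier $g^\alpha_{K\text{-NN}}$ of BAS.

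Assume that $g_k$ is differentiable with bounded gradient on $B$, and set $M_k=\sup_B\|\nabla g_k\|_{p*}$. Let $L_k$ be the least constant satisfying

$$
\|\nabla g_k(w)-\nabla g_k(z)\|_{p*}\le L_k\,\epsilon\,D_k(z)\qquad\text{for all } z\in B,\ w\in[x,z]. \tag{3}
$$

Finally, define

$$
b_k=\frac{\alpha L_k|g_k(x)|}{D_k(x)}+2\alpha L_k+\frac{M_k}{1+\alpha M_k},\qquad b=b_i+b_j.
$$

The radius in the following theorem is defined when $L_i+L_j>0$.

**Theorem 1** (BAS). *Suppose that $h_i$ and $h_j$ are constant on $B$, and that*

$$
\epsilon\le\frac{\sqrt{b^2+4(L_i+L_j)|\mu(x)|}-b}{2(L_i+L_j)}. \tag{4}
$$

*Then $\operatorname{sgn}\mu(z)=\operatorname{sgn}\mu(x)$ for every $z\in B$.*

The proof is in Appendix A.1. Since the oracle is constant, the middle term of (2) vanishes. Condition (3) says that $D_k$ has small relative variation along $[x,z]$, and this fact controls both remaining terms.

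The proof also excludes a tie $\mu(z)=0$ when (4) is an equality, a case that the weak inequalities of BAS leave open. Its intermediate bound (7) is sharper than the theorem requires: it has no standalone term $2\alpha L_k$, and it remains valid when $L_i=L_j=0$.

## 4 CERTIFIED ROBUST RADIUS WITH A NEURAL NETWORK ORACLE

Now take $R_k=\|\nabla g_k\|_{p*}/\|\nabla h_k\|_{p*}$, so that $F$ is the classifier $g^\alpha_{\text{CNN}}$ of BAS. For each $f\in\{g,h\}$, assume that $\nabla f_k$ is bounded, Lipschitz, and nonzero on $B$, and set

$$
\begin{aligned}
K_k^f&=\sup_B|f_k|, & m_k^f&=\inf_B\|\nabla f_k\|_{p*}>0,\\
M_k^f&=\sup_B\|\nabla f_k\|_{p*}, & L_k^f&=\sup_{z\in B\setminus\{x\}}\frac{\|\nabla f_k(z)-\nabla f_k(x)\|_{p*}}{\|z-x\|_p}.
\end{aligned}
$$

With the abbreviations

$$
R_k^-=\frac{m_k^g}{M_k^h},\qquad R_k^+=\frac{M_k^g}{m_k^h},\qquad \Lambda_k=\frac{L_k^g+R_k(x)L_k^h}{m_k^h},
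$$

the constant that BAS write as $C_k^{(1)}(x,\alpha)+\alpha C_k^{(2)}(x,\alpha)$ is exactly

$$
C_k=\frac{(1+\alpha R_k^+)M_k^g+\alpha D_k(x)R_k^+M_k^h+\alpha\Lambda_k(K_k^g+K_k^h)}{(1+\alpha R_k^-)\,D_k(x)}. \tag{5}
$$

**Theorem 2** (BAS, with the boundary case corrected). *Suppose that $\epsilon\le\rho:=|\mu(x)|/(C_i+C_j)$. Then $\operatorname{sgn}\mu(z)=\operatorname{sgn}\mu(x)$ for every $z\in B$, except that $\mu(z)$ may be zero when both $\|z-x\|_p=\epsilon=\rho$ and $\alpha(\Lambda_i+\Lambda_j)=0$.*

The proof is in Appendix A.2. It shows that $K_k^g+K_k^h$ enters only as an upper bound on $|g_k(x)-h_k(x)|$, the disagreement between the two models at the clean input.

The exception can arise only if $\alpha=0$ or all four base functions are affine on $B$. BAS state the theorem without it, but it cannot be removed. To see this, take $d=1$, $x=\epsilon=1$, and

$$
g_i(z)=h_i(z)=z,\qquad g_j(z)=h_j(z)=-z.
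$$

For every $\alpha\ge0$, one finds $C_i=C_j=1$ and $\mu(z)=2z$. Thus $\epsilon=\rho$, and the margin vanishes at $0\in B$.

## 5 ADAPTIVE SMOOTHING STRENGTH

The last theorem of BAS lets $\alpha$ depend on the input, with $F=g$ where $\alpha=0$ and $F=h$ where $\alpha=\infty$. All models predict the class with the largest output, under a common tie-breaking rule.

**Theorem 3** (BAS). *Suppose that no point lies within $\ell_p$ distance $\epsilon$ of two test inputs with different labels. Then there is a function $\alpha:\mathbb{R}^d\to\{0,\infty\}$ such that, under every distribution of perturbations of norm at most $\epsilon$, the test accuracy of $F$ is at least that of $g$ and at least that of $h$.*

The original proof is already immediate, and no simplification of it is claimed. Appendix A.3 recalls the argument.

## 6 CONCLUSIONS

Writing the smoothed classifier as $h+(g-h)/D$ turns both certified radii into short consequences of one identity. The use of the mean value theorem, the estimate for the ratio of gradient norms, and the final comparison with the margin are shared with BAS. The saving comes from the decomposition (2), which collects the effect of the moving weight before any absolute values are taken.

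## References

Brendon G. Anderson and Somayeh Sojoudi. Certified robustness via locally biased randomized smoothing. In *Learning for Dynamics and Control Conference*, PMLR 168:207–220, 2022.

Yatong Bai, Brendon G. Anderson, and Somayeh Sojoudi. Improving the accuracy-robustness trade-off of classifiers via local adaptive smoothing. Manuscript, n.d.

Yatong Bai, Brendon G. Anderson, Aerin Kim, and Somayeh Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *arXiv:2301.12554*, 2023a.

Yatong Bai, Brendon G. Anderson, and Somayeh Sojoudi. Mixing classifiers to alleviate the accuracy-robustness trade-off. *arXiv:2311.15165*, 2023b.

Jeremy Cohen, Elan Rosenfeld, and Zico Kolter. Certified adversarial robustness via randomized smoothing. In *International Conference on Machine Learning*, 2019.

Matthias Hein and Maksym Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *Advances in Neural Information Processing Systems*, 2017.

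Joan Puigcerver, Rodolphe Jenatton, Carlos Riquelme, Pranjal Awasthi, and Srinadh Bhojanapalli. On the adversarial robustness of mixture of experts. In *Advances in Neural Information Processing Systems*, 2022.

Xu Zhang, Kaidi Xu, Ziqing Hu, and Ren Wang. Optimizing robustness and accuracy in mixture of experts: A dual-model approach. In *International Conference on Machine Learning*, 2025.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Fix $z\in B$ and a class $k$, and omit the index $k$ except on $b_k$. By (3) and the reverse triangle inequality,

$$
\left|\frac{D(w)}{D(z)}-1\right|\le\alpha L\epsilon\qquad\text{for all } w\in[x,z]. \tag{6}
$$

The mean value theorem gives $\xi\in[x,z]$ with $|g(z)-g(x)|\le\epsilon R(\xi)$. Since $t\mapsto t/(1+\alpha t)$ is increasing, $R(\xi)\le\frac{M}{1+\alpha M}D(\xi)$. The middle term of (2) is zero, so applying (6) at $w=\xi$ and at $w=x$ yields

$$
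|F(z)-F(x)|\le\frac{M\epsilon}{1+\alpha M}(1+\alpha L\epsilon)+\frac{|g(x)-h(x)|}{D(x)}\,\alpha L\epsilon. \tag{7}
$$

Because $|h(x)|/D(x)\le1$ and $\frac{\alpha M}{1+\alpha M}<1$, the right side is at most $b_k\epsilon+L\epsilon^2$, and strictly less if $L>0$. Adding over the two classes, with $L_i+L_j>0$, gives

$$
|\mu(z)-\mu(x)|<b\epsilon+(L_i+L_j)\epsilon^2\le|\mu(x)|,
$$

where the last inequality is (4) rearranged. $\square$

### A.2 PROOF OF THEOREM 2

Fix $z\in B$ with $r=\|z-x\|_p>0$ and a class $k$, and omit the index $k$ except on $C_k$. The function $\|\nabla g(\cdot)\|_{p*}-R(x)\|\nabla h(\cdot)\|_{p*}$ vanishes at $x$, so its absolute value at $z$ is at most $(L^g+R(x)L^h)r$. Dividing by $\|\nabla h(z)\|_{p*}\ge m^h$ gives $|R(z)-R(x)|\le\Lambda r$.

Moreover, $R^-\le R\le R^+$ on $B$, and the mean value theorem gives $|f(z)-f(x)|\le M^fr$ for $f\in\{g,h\}$. Substituting these bounds into (2), over the common denominator $D(z)D(x)$, yields

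$$
|F(z)-F(x)|\le\frac{D(x)M^g+\alpha D(x)R^+M^h+\alpha\Lambda|g(x)-h(x)|}{(1+\alpha R^-)\,D(x)}\;r\le C_kr. \tag{8}
$$

The last step compares with (5), using $D(x)\le1+\alpha R^+$ and $|g(x)-h(x)|<K^g+K^h$. The latter inequality is strict because $\nabla g(x)\ne0$ at the interior point $x$ forces $|g(x)|<K^g$. Hence (8) is strict whenever $\alpha\Lambda>0$. Adding over the two classes gives

$$
|\mu(z)-\mu(x)|\le(C_i+C_j)\,r\le|\mu(x)|.
$$

As $\mu(x)\neq0$, the margin either keeps its sign or vanishes. It can vanish only if both inequalities are equalities, which requires $\alpha(\Lambda_i+\Lambda_j)=0$ and $r=\epsilon=\rho$. $\square$

### A.3 PROOF OF THEOREM 3

Following BAS, set $\alpha(z)=0$ if the prediction of $g$ at $z$ is the label of some test input within distance $\epsilon$ of $z$, and set $\alpha(z)=\infty$ otherwise. At a perturbed test input, the separation hypothesis implies that $\alpha=0$ exactly when $g$ is correct. Elsewhere $F=h$. Thus $F$ is correct whenever $g$ or $h$ is correct, and taking probabilities proves the claim. $\square$
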